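\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,xspace,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\BioVSS}{\texttt{BioVSS}\xspace}
\newcommand{\DESSERT}{\texttt{DESSERT}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\simi}{\mathit{sim}}
\newcommand{\Haus}{\mathit{Haus}}
\newcommand{\myparagraph}[1]{\par\addvspace{0.3\baselineskip}\noindent\textbf{#1.}~}

\begin{document}

\begin{frontmatter}
\title{Correctness of Approximate Vector Set Search via One Cauchy--Schwarz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Vector set search asks for the $k$ sets of a database that are closest to a query set in Hausdorff distance. Li, Wang, Chen, Chen and Peng proved that, under a separation condition, $O(\log(nm_qm/\delta))$ hash functions find these sets with probability $1-\delta$. Here $n$ is the number of sets, $m$ is their size and $m_q$ is the size of the query. Their proof optimizes two tail bounds and then combines them. We give a self-contained proof that uses no tail bound, no threshold and no calculus. A ranking error forces a product of two sums to be at least one, and the Cauchy--Schwarz inequality bounds the probability of this event. The proof also gives more: it needs only that the $k$-th and $(k+1)$-th Hausdorff distances differ. In a separate section, the same inequality extends the guarantee from the binomial hashing model of the original analysis to winner-take-all codes with Gaussian projections.
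\end{abstract}
\end{frontmatter}

\section{Introduction}

Many retrieval systems describe an object by several embedding vectors. In \emph{vector set search}, the query $\bQ$ is such a set, and the task is to find its $k$ nearest sets in a database $\bD=\{\bV_1,\dots,\bV_n\}$. The \BioVSS algorithm of Li et al.~\cite{biovss} does this for the Hausdorff distance by replacing inner products with counts of hash collisions. The main theorem of that paper \cite[Theorem~4]{biovss} says that logarithmically many hash functions suffice. This note gives a simpler proof of it.

\myparagraph{Motivation}
The original proof takes three lemmas, two optimized Chernoff bounds and a chain of conditional probabilities. It also assumes that \emph{every} pair of vectors formed by the query and a top-$k$ set is more similar than \emph{every} pair formed by the query and any other set. Even easy instances violate this condition.

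\smallskip
\noindent\textit{\underline{Example 1:} Let $\mathbf{x},\mathbf{y},\mathbf{z}$ be orthonormal. Take $\bQ=\bV_1=\{\mathbf{x},\mathbf{y}\}$, $\bV_2=\{\mathbf{x},\mathbf{z}\}$ and $k=1$. The Hausdorff distances are $0$ and $\sqrt2$. Yet the condition fails, because $\bV_1$ gives a pair of similarity $0$ and $\bV_2$ gives a pair of similarity $1$.}

\myparagraph{Challenges}
The collision counts are dependent, since all vectors share the same hash functions. They also enter the score through nested minima and maxima. The usual treatment puts thresholds between the good and the bad scores and bounds an upper and a lower tail. We compare the two groups of counts directly with each other.

\myparagraph{Contributions}
\begin{itemize}[leftmargin=*,topsep=0pt]
\item We prove the theorem of \cite{biovss} from the binomial theorem, the inequality $xy\le((x+y)/2)^2$ and one use of Cauchy--Schwarz. The hypothesis is weakened to uniqueness of the top-$k$ answer (see Section~\ref{sec:proof}, which contains the entire proof).
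\item We show that the explicit number of hash functions chosen inside the original proof is recovered by using H\"older's inequality in the same step (see Section~\ref{sec:discussion}).
\item As a supplement, we prove the guarantee for Gaussian winner-take-all codes, whose collision counts are not binomial (see Section~\ref{sec:wta}).
\end{itemize}

\section{RELATED WORK}

\myparagraph{Vector Set Search}
The analysis in \cite{biovss} follows the pattern of \DESSERT, due to Engels et al.~\cite[Lemmas 4.1.2 and 4.1.3, Theorem 4.2]{dessert}, which treats scores with a linear outer aggregation. Both papers prove an upper and a lower tail bound and then combine them. We know of no other published proof of the Hausdorff guarantee. A routine shortcut is to quote Hoeffding's inequality \cite{hoeffding} for the two tails. Section~\ref{sec:discussion} compares our argument with that route as well.

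\myparagraph{Error Bounds \& Maximin Identification}
Our ingredients are classical. Exponential weights go back to Bernstein and to Chernoff~\cite{chernoff}. Bounding an error probability by a geometric mean is the idea of the Bhattacharyya bound for testing two hypotheses \cite{kailath}, and weighted geometric means appear in \cite{chernoff}. Lemma~\ref{lem:sep} is an analogue of that bound for two families of dependent counts. Certifying a min--max value by a few entries is standard for game trees. Garivier, Kaufmann and Koolen \cite[Proposition~6]{gkk} use it with Bernoulli samples.

\myparagraph{Bio-Inspired Hashing}
\texttt{FlyHash} \cite{flyhash} keeps the largest coordinates of a random projection, and \texttt{BioHash} \cite{biohash} learns the projection from data. Dasgupta et al.~\cite{novelty} and Sinha and Ram~\cite{sinha} analyze a variant that keeps the coordinates above a fixed quantile. Section~\ref{sec:wta} borrows this variant as a tool.

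\section{DEFINITIONS \& PRELIMINARIES}

\subsection{Problem Definition}

As in the analysis of \cite{biovss}, all vectors are unit vectors in $\mathbb{R}^d$, and $\simi(\bq,\bv)=\bq^T\bv$. The query $\bQ$ has $m_q\ge1$ vectors, and each of the $n$ sets in $\bD$ has between $1$ and $m$ vectors. To exclude trivial cases, let $1\le k<n$ and $0<\delta<1$.

\begin{definition}[\textbf{Min-Max Score}]
The \emph{lines} of $\bQ\times\bV$ are its rows $\{\bq\}\times\bV$ and its columns $\bQ\times\{\bv\}$. For a real function $w$ on pairs of vectors, put
\[
\sigma_w(\bV)=\min_{\ell\text{ a line of }\bQ\times\bV}\ \max_{e\in\ell}\,w(e).
\]
\end{definition}

\begin{definition}[\textbf{Approximate Top-$k$ Vector Set Search}]
The Hausdorff distance $\Haus(\bQ,\bV)$ is the largest distance from a vector of either set to its nearest vector in the other. The task is to return, with probability at least $1-\delta$, the $k$ sets of $\bD$ with the smallest Hausdorff distance to $\bQ$.
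\end{definition}

Since $\|\bq-\bv\|^2=2-2\,\simi(\bq,\bv)$, we have $\Haus(\bQ,\bV)^2=2-2\sigma_{\simi}(\bV)$. The top-$k$ sets are therefore those with the largest $\sigma_{\simi}$.

\subsection{The Algorithm and Its Original Guarantee}

Each vector receives $L\ge1$ hash values, and $N(\bq,\bv)$ counts the collisions between $\bq$ and $\bv$. For binary codes with $L$ ones, $N$ counts the common ones and the Hamming distance is $2(L-N)$. In this notation, \BioVSS \cite[Algorithm~2]{biovss} keeps the $c\ge k$ sets with the largest $\sigma_N$, including ties. It then returns the $k$ of them that are nearest in exact Hausdorff distance. So it succeeds whenever every top-$k$ set has a larger $\sigma_N$ than every other set.

Let $a_0$ be the smallest value of $\simi(\bq,\bv)$ with $\bq\in\bQ$ and $\bv$ in a top-$k$ set. Let $b_0$ be the largest such value with $\bv$ in any other set. These numbers are $1-B^\star$ and $1-B'$ in \cite{biovss}. Theorem~4 of that paper states that if
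\begin{equation}\label{eq:old}
a_0-b_0=2(\Delta_1+\Delta_2)\qquad\text{with }\Delta_1,\Delta_2>0,
\end{equation}
then $L=O(\log(nm_qm/\delta))$ solves the search problem. The implied constant there depends on the similarities and on $\Delta_1,\Delta_2$.

\section{Proposed Proof}

\subsection{Theoretical Analysis of Algorithm Correctness}\label{sec:proof}

\myparagraph{Assumptions}
We use the hashing model of \cite[Definition~6 and Lemmas~2--3]{biovss}. The $L$ hash functions are independent, and each collides on a query--database pair $e$ with probability $\simi(e)\in[0,1]$. Thus $N(e)\sim\mathrm{Bin}(L,\simi(e))$. Counts of different pairs may depend on each other in any way.

\subsubsection{Separation of Collision Counts}

\begin{lemma}\label{lem:sep}
Let $0\le b<a\le1$ and $g=a-b$. Let $A$ and $B$ be finite sets, and let $N(e)\sim\mathrm{Bin}(L,p_e)$, where $p_e\ge a$ on $A$ and $p_e\le b$ on $B$. Let $F$ be the event that $N(f)\ge N(e)$ for some $e\in A$ and $f\in B$. Then
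\[
\Pr(F)\le\sqrt{|A|\,|B|\,(1-g^2)^L}.
\]
\end{lemma}

\begin{proof}
If $g=1$, the counts are $L$ on $A$ and $0$ on $B$, so $\Pr(F)=0$. Assume $g<1$. For $z\ge1$, put
\[
X=\sum_{e\in A}z^{-N(e)},\qquad Y=\sum_{f\in B}z^{N(f)}.
\]
On $F$, some term $z^{N(f)-N(e)}$ of $XY$ is at least $1$. By Cauchy--Schwarz,
\begin{equation}\label{eq:key}
\Pr(F)\le\E\sqrt{XY}\le\sqrt{\E X\cdot\E Y}.
\end{equation}
Take $z=(1+g)/(1-g)$. The binomial theorem gives $\E x^{N(e)}=(1+p_e(x-1))^L$, so
\[
\E X\le|A|\left(\frac{1+g-2ag}{1+g}\right)^{L},\qquad
\E Y\le|B|\left(\frac{1-g+2bg}{1-g}\right)^{L}.
\]
The two numerators are positive with average $1-g^2$, so their product is at most $(1-g^2)^2$. The denominators have product $1-g^2$. Hence $\E X\cdot\E Y\le|A||B|(1-g^2)^L$.
\end{proof}

\subsubsection{Probabilistic Correctness of the Search}

\begin{theorem}\label{thm:main}
Let $a$ and $b$ be the $k$-th and $(k+1)$-th largest of the scores $\sigma_{\simi}(\bV_1),\dots,\sigma_{\simi}(\bV_n)$, and suppose $g=a-b>0$. Then \BioVSS fails with probability at most
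\[
m_qm\sqrt{k(n-k)}\,(1-g^2)^{L/2}.
\]
In particular, any $L\ge 2g^{-2}\ln(nm_qm/\delta)$ solves the approximate top-$k$ vector set search problem.
\end{theorem}

\begin{proof}
For a top-$k$ set, every line contains a pair of similarity at least $a$. Put one such pair from each line into $A$. For any other set, some line contains only pairs of similarity at most $b$. Put the pairs of that line into $B$. Then
\[
\sigma_N\ge\min_{e\in A}N(e)\ \text{ on the top-$k$ sets},\qquad
\sigma_N\le\max_{f\in B}N(f)\ \text{ on the others}.
\]
So the search can fail only on the event $F$ of Lemma~\ref{lem:sep}. Apply the lemma with $|A|\le km_qm$ and $|B|\le(n-k)m_qm$. The last claim follows from $\sqrt{k(n-k)}\le n$ and $1-g^2\le \exp(-g^2)$.
\end{proof}

This contains \cite[Theorem~4]{biovss}. Indeed, $\sigma_{\simi}(\bV)$ is the similarity of some pair in $\bQ\times\bV$, so $a\ge a_0$ and $b\le b_0$. Under \eqref{eq:old} we get $g\ge2(\Delta_1+\Delta_2)$, and it suffices to take
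\[
L=\left\lceil\frac{\ln(nm_qm/\delta)}{2(\Delta_1+\Delta_2)^2}\right\rceil .
\]
The proof of the original theorem is now complete. Nothing below is needed for it.

\subsection{Performance Discussion}\label{sec:discussion}

\myparagraph{Comparison with Tail Bounds}
One could instead compare each count with the threshold $L(a+b)/2$, quote Hoeffding's inequality for both tails, and take a union bound. This gives $\Pr(F)\le(|A|+|B|)\exp(-Lg^2/2)$, but it leaves the analytic work inside the quoted inequality. Lemma~\ref{lem:sep} is proved outright, and its bound is smaller by a factor of at least two. The saving in work comes from \eqref{eq:key}: only the \emph{product} of the two generating functions has to be estimated, and that takes one line of algebra.

The sets in our proof also satisfy $|A|\le k(m_q+m)$ and $|B|\le(n-k)\max(m_q,m)$. So $m_qm$ may be replaced by $m_q+m$ throughout Theorem~\ref{thm:main}.

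\myparagraph{The Original Explicit Constants}
The proof in \cite{biovss} selects a particular $L$, by formulas that require $0<b_0<a_0<1$. That value is covered too. Put $\tau_1=b_0+\Delta_1$ and $\tau_2=a_0-\Delta_2$, so that $\tau_1<\tau_2$ by \eqref{eq:old}. Write
\[
G(p,\tau)=\Big(\frac p\tau\Big)^{\tau}\Big(\frac{1-p}{1-\tau}\Big)^{1-\tau},\qquad
x(p,\tau)=\frac{\tau(1-p)}{p(1-\tau)},
\]
and note that $1+p(x-1)=Gx^{\tau}$. The selected $L$ makes both $(n-k)m_qm\,G(b_0,\tau_1)^L$ and $km_qm\,G(a_0,\tau_2)^L$ at most $\delta/2$.

Let $s=-\ln x(a_0,\tau_2)>0$ and $t=\ln x(b_0,\tau_1)>0$. Use the sums $X=\sum_{A}\exp(-sN)$ and $Y=\sum_{B}\exp(tN)$. Then $\E X\le\frac\delta2\exp(-s\tau_2L)$ and $\E Y\le\frac\delta2\exp(t\tau_1L)$. On $F$ we have $X^tY^s\ge1$, so H\"older's inequality in place of \eqref{eq:key} gives
\[
\Pr(F)\le(\E X)^{t/(s+t)}(\E Y)^{s/(s+t)}\le\delta/2 .
\]

\section{Extending the Guarantee to Winner-Take-All Codes}\label{sec:wta}

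The binomial model, which \cite{biovss} applies to winner-take-all codes, is an idealization. With Gaussian projections, for instance, orthogonal vectors have a hypergeometric overlap with positive mean. Inequality \eqref{eq:key} holds for arbitrary counts, so we can dispense with the model in this case.

\subsection{Code Construction}

\begin{definition}[\textbf{Gaussian Winner-Take-All Code}]\label{def:wta}
Let $W\in\mathbb{R}^{r\times d}$ have independent standard normal entries, where $r>L$. The code $H(\bv)$ is the set of indices of the $L$ largest coordinates of $W\bv$, and $N(\bq,\bv)=|H(\bq)\cap H(\bv)|$.
\end{definition}

Let $Z,Z'$ be jointly normal, each standard, with correlation $s\in[-1,1]$. Choose $\theta$ with $\Pr(Z>\theta)=L/r$, and put $\varphi(s)=\Pr(Z'>\theta\mid Z>\theta)$. The function $\varphi$ is continuous and is determined by the sparsity $L/r$. Plackett's identity \cite{plackett} states that, for $|s|<1$, the derivative of $\Pr(Z>\theta,Z'>\theta)$ in $s$ is the joint density at $(\theta,\theta)$. Hence $\varphi$ is strictly increasing.

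\subsection{Theoretical Analysis of Winner-Take-All Codes}

\begin{theorem}
Let $a>b$ be the $k$-th and $(k+1)$-th largest scores $\sigma_{\simi}$, and put $\tilde g=\varphi(a)-\varphi(b)\in(0,1]$. With the code of Definition~\ref{def:wta}, \BioVSS fails with probability at most
\[
4m_qm\sqrt{k(n-k)}\,\exp(-L\tilde g^2/32).
\]
At a fixed sparsity $L/r$, it thus suffices to take $L=O(\tilde g^{-2}\log(nm_qm/\delta))$.
\end{theorem}

\begin{proof}
Fix a pair $(\bq,\bv)$ and put $p=\varphi(\simi(\bq,\bv))$. Let $T$ and $U$ be the sets of indices at which $W\bq$ and $W\bv$, respectively, exceed $\theta$. Then $\E|T|=\E|U|=L$ and $\E|T\cap U|=Lp$.

One of $T$ and $H(\bq)$ contains the other. Replacing $T$ by $H(\bq)$ therefore changes the size of an intersection by an amount between $0$ and $L-|T|$. The same holds for $U$ and $H(\bv)$. Hence
\[
N=|T\cap U|+\varepsilon(L-|T|)+\eta(L-|U|)\qquad\text{for some }\varepsilon,\eta\in[0,1].
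\]
So $N$ lies between the least and the greatest of the four values given by $\varepsilon,\eta\in\{0,1\}$, namely
\[
|T\cap U|,\qquad L-|T\setminus U|,\qquad L-|U\setminus T|,\qquad 2L-|T\cup U|.
\]
Each of them has mean $Lp$. The rows of $W$ are independent, so each has the form $Lp\pm(K-\mu)$, where $K$ is binomial with mean $\mu\le2L$. For $|t|\le1$,
\[
\E\exp(t(K-\mu))\le\exp\big(\mu(\exp(t)-1-t)\big)\le\exp(2Lt^2).
\]
Summing over the four values gives $\E\exp(tN)\le4\exp(Lpt+2Lt^2)$ for $|t|\le1$.

Take $A$ and $B$ as in the proof of Theorem~\ref{thm:main}, so that failure implies $F$. We have $p\ge\varphi(a)$ on $A$ and $p\le\varphi(b)$ on $B$. With $z=\exp(t)$ and $0<t\le1$, inequality \eqref{eq:key} gives
\[
\Pr(F)\le4\sqrt{|A||B|}\,\exp(-L\tilde gt/2+2Lt^2).
\]
Set $t=\tilde g/8$.
\end{proof}

\section{Conclusions}

The correctness theorem for \BioVSS follows from one Cauchy--Schwarz inequality applied to two sums. The argument needs only a gap between the $k$-th and $(k+1)$-th Hausdorff distances, and it makes the dependence on that gap explicit. It also applies to Gaussian winner-take-all codes. We make no claim about the learned projections of \texttt{BioHash} or about the cascade filter of \cite{biovss}.

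\end{document}
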